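\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Improved Learning Rates\\ for Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Tang and Liu showed that, under the Polyak--{\L}ojasiewicz (PL) condition, stochastic gradient descent (SGD) and Nesterov's accelerated gradient (NAG) reach excess risk of order $1/n^2+F^*/n$, up to logarithms, with high probability. We give a short proof that treats both algorithms at once. For the last iterate, generalization follows by averaging the PL inequality over a partly redrawn sample, and the only concentration result needed is Bernstein's inequality for vector martingales. The averaged bounds need one Gaussian comparison in addition. The argument also removes several hypotheses and a factor $\log n$.
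\end{abstract}

\section{Introduction}
A learning problem is specified by a loss $f:\W\times\mathcal Z\to\R_+$, where $\W\subseteq\R^d$, and an unknown distribution $\rho$ on $\mathcal Z$. A sample $S=(z_1,\dots,z_n)\sim\rho^n$ is given. The population and empirical risks are
\[
F(w)=\E_{z\sim\rho}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),
\]
and their infima over $\W$ are $F^*$ and $F_S^*$. An optimizer sees only the sample, but its output $w$ is judged by the excess risk $F(w)-F^*$.

The main result of Li, Tang and Liu \cite{LTL} is an $\mathcal O(1/n^2)$-type bound on this quantity. It comes in four versions: for SGD and for NAG, on average and at the last iterate (their Theorems 1, 2, 4 and 5). Their proof combines the localized uniform convergence theorem of \cite{XZ} with six lemmas on the trajectories. We prove all four versions from one energy inequality and a few short lemmas, quoting only classical inequalities. Their remaining Theorem 3, which assumes no curvature, follows from the same tools.

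\textbf{Organization.} Section~\ref{sec:related} places the argument in the literature, and Section~\ref{sec:prelim} fixes the setting. The theorems are stated and discussed in Section~\ref{sec:main}, and Section~\ref{sec:concl} closes the main text. The appendices contain the proofs.

\section{Related Work}\label{sec:related}
Earlier proofs of $1/n^2$-type rates pass from $F_S$ to $F$ by stability or by uniform convergence, and then add a bound on the optimization error.

\textbf{Algorithmic Stability.}
Charles and Papailiopoulos \cite{CP} derived stability from the empirical PL condition. Lei and Ying \cite{LY} used smoothness to obtain sharper bounds in expectation. Both works compare samples that differ in one example. High-probability rates of order $\log^2 n/n^2$ were obtained in \cite{Zhu} from a moment inequality for stable vector-valued functions. Nguyen-Cung and Nguyen \cite{NN} recently proved a sharp inequality of this kind, using Hoeffding decompositions, a weak-type estimate and interpolation. They remove the logarithms and give dimension-free bounds for all empirical minimizers under empirical PL. Conclusions of that type are thus not new here. Lemma~\ref{lem:resample} reaches one by a second-moment calculation. It builds on the idea of \cite{CP,LY}, but replaces a constant fraction of the examples.

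\textbf{Uniform Convergence.}
Zhang, Yang and Jin \cite{ZYJ} obtained $1/n^2$-type rates for strongly convex risks. Xu and Zeevi \cite{XZ} treated PL risks through a localized chaining bound for gradients, on which \cite{LTL} relies. For the averaged bound we keep their localization and absorption argument. The deviation estimate behind it is proved directly by Gaussian comparison, in the manner of \cite{BM}.

\textbf{Optimization Error.}
High-probability analyses of SGD have used generalized Freedman inequalities \cite{HLPR}, recursions for moment generating functions \cite{HLPR,MDB}, and induction over good events \cite{Kar}. We compare the error with the squared length of a vector martingale, by a rotation device familiar from dimension reduction for martingales \cite{KS}. Our energy function has a form that is standard for momentum methods; see \cite{GK}.

\section{Preliminaries}\label{sec:prelim}
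Norms are Euclidean unless marked otherwise. The set $\W_*$ of minimizers of $F$ is nonempty, $w^*$ is a minimizer nearest to the origin, and $\W$ lies in a ball of radius $R$. Given $\gamma\in[0,1)$ and independent uniform indices $j_t\in\{1,\dots,n\}$, NAG starts from $w_1=m_1=0$ and sets
\begin{equation}\label{eq:alg}
y_t=w_t+\gamma m_t,\qquad g_t=\nabla f(y_t;z_{j_t}),\qquad m_{t+1}=\gamma m_t-\eta_tg_t,\qquad w_{t+1}=w_t+m_{t+1}.
\end{equation}
SGD is the case $\gamma=0$. All $w_t$ and $y_t$ are assumed to lie in $\W$. We write $\E_t$ for expectation over $j_t$ given $S$ and the earlier indices.

\subsection{Standard Assumptions}
The following hypotheses are those of \cite{LTL}.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f(\cdot;z)$ is $\beta$-Lipschitz.
\end{assumption}

\begin{assumption}[Relaxed Boundedness of Gradient]\label{as:G}
For all $t$ and $z$, both $\|\nabla f(w_t;z)\|$ and $\|\nabla f(y_t;z)\|$ are at most $G/\sqrt{\eta_t}$.
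\end{assumption}

\begin{assumption}[Stochastic Gradient Noise]\label{as:noise}
For all $t$, $\E_t\|\nabla f(w_t;z_{j_t})-\nabla F_S(w_t)\|^2\le\sigma^2$.
\end{assumption}

A function $H$ with infimum $H^*$ is called \emph{$\mu$-PL} if $H-H^*\le\|\nabla H\|^2/(2\mu)$ on $\W$.

\begin{remark}
As in \cite{LTL}, $\W$ is a region in which the unprojected iteration runs, and the basic inequalities of unconstrained smooth optimization are taken to hold there. For $H\in\{f(\cdot;z),F_S,F\}$ these are the descent and self-bounding \cite{SST} inequalities
\begin{equation}\label{eq:smooth}
H(u)\le H(w)+\ip{\nabla H(w)}{u-w}+\tfrac\beta2\|u-w\|^2,\qquad \|\nabla H(w)\|^2\le2\beta\,(H(w)-H^*).
\end{equation}
For $H=f(\cdot;z)$ we need the second one only with $0$ in place of $H^*$. They imply $\nabla F=0$ on $\W_*$ and
\begin{equation}\label{eq:double}
f(u;z)\le2f(w;z)+\beta\|u-w\|^2.
\end{equation}
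If $F$ is $\mu$-PL, it also satisfies the error bound \cite[Theorem 2]{KNS}
\begin{equation}\label{eq:EB}
\mu\dist(w,\W_*)\le\|\nabla F(w)\|.
\end{equation}
\end{remark}

\subsection{Constants}
The letter $C$ denotes constants that depend only on $\beta,G,\sigma,\gamma$, the PL parameters, the stepsize parameter ($\eta_1$ or $t_0$), the constants implicit in $\asymp$, and $f_0=\sup_zf(0;z)$. For $\delta\in(0,1)$ put
\[
\ell=\log(e/\delta),\qquad v=F^*+\frac\ell n,\qquad\text{so that}\qquad \frac{v\ell}{n}=\frac{\ell^2}{n^2}+\frac{F^*\ell}{n}.
\]
A union bound over a fixed number of events changes only $C$, and we use this without comment.

\begin{remark}
The quantity $f_0$ also enters the constants in \cite{LTL}, and its finiteness is not an extra hypothesis. Indeed, subtract $\inf_w\{f(w;z)-\|\nabla f(w;z)\|^2/(2\beta)\}\ge0$ from $f(\cdot;z)$. This preserves nonnegativity, \eqref{eq:smooth}, the iterates and the excess risk, and does not increase $F^*$. Afterwards $f_0\le\sup_{w,z}\{\|\nabla f(w;z)\|^2/\beta+\beta\|w\|^2\}$, which is finite because $\|\nabla f(w;z)\|\le G/\sqrt{\eta_1}+2\beta R$. The Bernstein moment condition assumed in \cite{LTL} will not be needed.
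\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Stochastic Gradient Descent}
Let $\gamma=0$. The first theorem needs curvature of the population risk only.

\begin{theorem}\label{thm:avg}
Suppose Assumptions \ref{as:smooth}--\ref{as:noise} hold and $F$ is $\mu$-PL. Let $\eta_t=\eta_1t^{-1/2}$ with any $\eta_1>0$, let $T\asymp n^4$, and assume
\begin{equation}\label{eq:n}
n\ge\frac{c\beta^2}{\mu^2}\Big(d+\log\frac{16\log(2nR+2)}{\delta}\Big),\qquad c=2^{11}.
\end{equation}
Then, with probability at least $1-\delta$,
\[
\Big(\sum_{t=1}^T\eta_t\Big)^{-1}\sum_{t=1}^T\eta_tF(w_t)-F^*\le C\Big(\frac{\ell^2}{n^2}+\frac{F^*\ell}{n}\Big).
\]
If $F$ has more than one minimizer, $C$ may depend on the whole problem $(f,\rho,\W)$, but not on $n$ or $\delta$.
\end{theorem}

\begin{remark}\label{rem:unique}
The proof in \cite{LTL} uses $w^*$ both as a fixed point and as the minimizer nearest to $w$, so it tacitly treats a unique minimizer. In that case our constant is free of $d$, $R$ and $F^*$. With several minimizers, no constant free of $d$ and $R$ exists; Appendix~\ref{app:example} gives an example. That proof also produces a term $\log(T/\delta)/\sqrt T$, which leaves a factor $\log n$ absent from the statement. We obtain the bound as stated.
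\end{remark}

Curvature of the empirical risk gives the same rate at the last iterate.

\begin{theorem}\label{thm:last}
Suppose Assumptions \ref{as:smooth}--\ref{as:noise} hold, $F$ is $2\mu$-PL, and $F_S$ is $2\mu_S$-PL almost surely. Let $\eta_t=\frac{2}{\mu_S(t+t_0)}$ with any $t_0>0$, and let $T\asymp n^2$. Then for every $n$, with probability at least $1-\delta$,
\[
F(w_{T+1})-F^*\le C\Big(\frac{\ell^2}{n^2}+\frac{F^*\ell}{n}\Big).
\]
\end{theorem}

\begin{remark}\label{rem:realized}
Here minimizers need not be unique, and $\mu_S$ is a constant, as in \cite{CP}. One may instead read the hypothesis of \cite{LTL} as concerning only the sample actually drawn, with $\mu_S$ depending on it. The bound then holds under their condition \eqref{eq:n}, with $C$ understood as in Theorem~\ref{thm:avg}. Appendix~\ref{app:last} proves both versions.
\end{remark}

\paragraph{Comparison with prior work.}
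Theorems \ref{thm:avg} and \ref{thm:last} give Theorems 1 and 2 of \cite{LTL} without the restrictions on $\eta_1$ and $t_0$. Theorem~\ref{thm:last} also dispenses with \eqref{eq:n} and improves $\ell^3\log n$ to $\ell^2$. Its proof uses no chaining, no concentration inequality for stable functions, and no high-probability bound on the norms of the iterates.

\paragraph{Theoretical insight.}
Redraw each example with probability $\theta$. The new sample again has law $\rho^n$, so its risk is PL. Now average that inequality over the redrawing, with $S$ and $w$ fixed. The population excess risk appears on the left with weight $\theta$, because the left side is linear in the risk. It appears on the right with weight of order $\theta^2+\theta/n$, because the right side is quadratic. For a small constant $\theta$ the left side dominates. The resulting inequality holds for every $w$, so it does not matter how $w$ was chosen from the data.

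\subsection{Nesterov's Accelerated Gradient}
Now let $\gamma\in[0,1)$ be arbitrary. Without curvature, one can still bound the population gradient.

\begin{theorem}\label{thm:grad}
Suppose Assumptions \ref{as:smooth}--\ref{as:noise} hold. Let $\eta_t=\eta_1t^{-1/2}$ with any $\eta_1>0$, and let $T\asymp n/d$. Then, with probability at least $1-\delta$,
\[
\Big(\sum_{t=1}^T\eta_t\Big)^{-1}\sum_{t=1}^T\eta_t\|\nabla F(w_t)\|^2\le C\sqrt{d/n}\;\ell^3\log(eT).
\]
\end{theorem}

\begin{theorem}\label{thm:nag}
Theorems \ref{thm:avg} and \ref{thm:last} and Remark~\ref{rem:realized} hold for every $\gamma\in[0,1)$.
\end{theorem}

\paragraph{Comparison with prior work.}
These statements give Theorems 3--5 of \cite{LTL}. Their Theorem 5 assumes an $L$-Lipschitz loss, which implies Assumption~\ref{as:G} with $G=L\sqrt{\eta_1}$.

\paragraph{Technical ingredients.}
Momentum enters the optimization analysis only through Lemma~\ref{lem:energy}, so we write every proof for general $\gamma$. That lemma gives a recursion of the form $U_{t+1}\le U_t+2\ip{p_t}{X_t}+\|X_t\|^2$ with $\|p_t\|^2\le U_t$, up to constants. The squared length of a martingale with increments $X_t$ evolves in the same way. Lemma~\ref{lem:compare} turns this resemblance into a pathwise comparison, which handles the linear and quadratic noise terms together.

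\section{Conclusion}\label{sec:concl}
The last-iterate rates of \cite{LTL} follow from partial resampling, an energy inequality and Bernstein's inequality. Uniform convergence is needed in our argument only when the empirical risks are not almost surely PL. We have not optimized the dependence on the condition number or on $1-\gamma$.

\appendix

\section{Fundamental Tools}

\subsection{Auxiliary Lemmas}
We quote Bernstein's inequality for vector martingales.

\begin{lemma}[{\cite[Theorem 3.4]{Pin}}]\label{lem:pin}
Let $X_1,\dots,X_T$ be martingale differences in a Euclidean space, relative to a filtration $(\mathcal F_t)$. Suppose $\|X_t\|^2\le b$ and $\sum_t\E[\|X_t\|^2\mid\mathcal F_{t-1}]\le s$ almost surely. Then, with probability at least $1-\delta$,
\[
\max_{k\le T}\Big\|\sum_{t\le k}X_t\Big\|^2\le b\ell^2+4s\ell .
\]
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $X_t\in\R^d$ be as in Lemma~\ref{lem:pin}, and let $A>0$. Suppose $U_t\ge0$ and $p_t\in\R^d$ are $\mathcal F_{t-1}$-measurable and
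\[
U_{t+1}\le U_t+2\ip{p_t}{X_t}+A\|X_t\|^2,\qquad\|p_t\|^2\le AU_t .
\]
Then $\max_{t\le T+1}U_t\le2U_1+2A(b\ell^2+4s\ell)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Dividing $U_t$ and $p_t$ by $A$, we may assume $A=1$. We construct $N_t\in\R^{d+1}$ with $\|N_t\|^2\ge U_t$, starting from $N_1=(0,\sqrt{U_1})$. The vector $q_t=(p_t,\sqrt{\|N_t\|^2-\|p_t\|^2})$ has the same length as $N_t$. Let $Q_t$ be the reflection that exchanges them, or the identity if they coincide, and put $N_{t+1}=N_t+Q_t(X_t,0)$. Then
\[
\|N_{t+1}\|^2=\|q_t+(X_t,0)\|^2=\|N_t\|^2+2\ip{p_t}{X_t}+\|X_t\|^2\ge U_{t+1}.
\]
Since $Q_t$ is an $\mathcal F_{t-1}$-measurable isometry, Lemma~\ref{lem:pin} applies to the increments of $N_t$. Finally, $U_t\le2U_1+2\|N_t-N_1\|^2$.
\end{proof}

\subsection{Resampling and Generalization}
We first look at the single point $w^*$. If $F$ is PL, then \eqref{eq:EB} and \eqref{eq:smooth} give $\mu\|w^*\|\le\sqrt{2\beta f_0}$, so $f(w^*;z)\le C$ by \eqref{eq:double}. Hence $f(w^*;z)$ and $\nabla f(w^*;z)$ are bounded by $C$ and have second moments at most $CF^*$. Their means are $F^*$ and $0$. By Lemma~\ref{lem:pin}, the squared deviations of their sample means are at most $Cv\ell/n\le Cv^2$. Thus, with probability at least $1-\delta$,
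\begin{equation}\label{eq:star}
\|\nabla F_S(w^*)\|^2\le Cv\ell/n,\qquad F_S(w^*)\le Cv .
\end{equation}
The next lemma passes from $w^*$ to every other point. Write $\Delta(w)=F_S(w)-F_S^*$ and $\kappa=\max\{1,\beta/\mu_S\}$.

\begin{lemma}\label{lem:resample}
Suppose Assumption~\ref{as:smooth} holds, $F_S$ is $2\mu_S$-PL almost surely, and $n\ge2\kappa$. Then for almost every $S$ and all $w\in\W$,
\[
F(w)-F^*\le16\kappa^2\Big(\Delta(w)+\Delta(w^*)+\frac{F^*+F_S(w^*)}{n}\Big).
\]
\end{lemma}

\begin{proof}
Form $S'=(z_i')$ by replacing each $z_i$, independently with probability $\theta=1/(4\kappa)$, by a fresh draw from $\rho$. Then $S'\sim\rho^n$. By Fubini's theorem, for almost every $S$ we have, almost surely given $S$,
\[
F_{S'}(w)-F_{S'}(w^*)\le\frac{\kappa}{4\beta}\|\nabla F_{S'}(w)\|^2\qquad\text{for all }w\in\W .
\]
Fix such an $S$ and any $w$. Put $\mathcal E=F(w)-F^*$ and take the expectation $\E'$ over the replacements. Since $\E'F_{S'}=\theta F+(1-\theta)F_S$, the left side has mean at least $\theta\mathcal E-\Delta(w^*)$. On the right, the $z_i'$ are independent given $S$, so by \eqref{eq:smooth},
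\begin{align*}
\E'\|\nabla F_{S'}(w)\|^2&\le\|\theta\nabla F(w)+(1-\theta)\nabla F_S(w)\|^2+\frac1{n^2}\sum_i\E'\|\nabla f(w;z_i')\|^2\\
&\le4\beta\theta^2\mathcal E+4\beta\Delta(w)+\frac{2\beta}{n}\big(\theta F(w)+F_S(w)\big).
\end{align*}
Insert $\theta F(w)\le\theta\mathcal E+F^*$ and $F_S(w)\le\Delta(w)+F_S(w^*)$, and collect terms:
\[
\theta\Big(1-\kappa\theta-\frac{\kappa}{2n}\Big)\mathcal E\le\Delta(w^*)+2\kappa\Delta(w)+\frac{\kappa}{2n}\big(F^*+F_S(w^*)\big).
\]
The coefficient of $\mathcal E$ is at least $1/(8\kappa)$.
\end{proof}

\subsection{Uniform Convergence and Generalization}
This subsection is not needed for Theorem~\ref{thm:last}. It uses three textbook facts \cite{Ver}.
\begin{itemize}
\item \emph{Symmetrization.} For a class of bounded functions $\varphi$ and independent standard Gaussians $\zeta_i$, we have $\E\sup_\varphi\sum_i(\varphi(z_i)-\E\varphi)\le\sqrt{2\pi}\,\E\sup_\varphi\sum_i\zeta_i\varphi(z_i)$.
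\item \emph{Sudakov--Fernique.} If centered Gaussian processes satisfy $\E(Y_a-Y_b)^2\le\E(Y'_a-Y'_b)^2$ for all $a,b$, then $\E\sup Y\le\E\sup Y'$.
\item \emph{McDiarmid.} If changing one example changes $Z(S)$ by at most $a$, then $Z\le\E Z+a\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{itemize}

\begin{lemma}\label{lem:uc}
Suppose Assumption~\ref{as:smooth} holds. Let $\Gamma=\nabla F_S-\nabla F$, and fix $u\in\W$ and $r>0$. With probability at least $1-\delta$,
\[
Z:=\sup_{w\in\W,\ \|w-u\|\le r}\|\Gamma(w)-\Gamma(u)\|\le8\beta r\sqrt{\frac{d+\log(1/\delta)}{n}} .
\]
\end{lemma}

\begin{proof}
Given $S$, consider the following processes, indexed by such $w$ and by unit vectors $e$:
\[
Y_{w,e}=\sum_i\zeta_i\ip{e}{\nabla f(w;z_i)-\nabla f(u;z_i)},\qquad Y'_{w,e}=\beta\sqrt{2n}\,\big(\ip{\chi}{w-u}+r\ip{\chi'}{e}\big).
\]
Here $\chi,\chi'$ are independent standard Gaussian vectors in $\R^d$. An increment of $Y$ has variance at most $2n\beta^2(\|w-\tilde w\|^2+r^2\|e-\tilde e\|^2)$, which is the variance of the same increment of $Y'$. Hence
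\[
\E Z\le\frac{\sqrt{2\pi}}{n}\,\E\sup Y'\le4\beta r\sqrt{\pi d/n}.
\]
Apply McDiarmid's inequality with $a=2\beta r/n$, and note that $16\pi+2\le64$.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose Assumption~\ref{as:smooth} and \eqref{eq:n} hold and $F$ is $\mu$-PL. Let $C$ be understood as in Theorem~\ref{thm:avg}. With probability at least $1-\delta$, for all $w\in\W$,
\[
F(w)-F^*\le C\big(\|\nabla F_S(w)\|^2+v\ell/n\big),\qquad F_S(w)\le C\big(\|\nabla F_S(w)\|^2+v\big).
\]
\end{lemma}

\begin{proof}
We treat a unique minimizer first.

\step{Step 1: One minimizer.}
Apply Lemma~\ref{lem:uc} at $u=w^*$ with radii $2^k/n$, $0\le k\le\lceil\log_2(2nR+2)\rceil$, each with failure probability $\delta/(16\log(2nR+2))$. These probabilities sum to less than $\delta/2$, and \eqref{eq:n} makes the bound at radius $r$ at most $\mu r/(4\sqrt2)$. Taking the smallest radius that reaches $w$ gives
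\begin{equation}\label{eq:peel}
\|\nabla F(w)\|\le\|\nabla F_S(w)\|+\|\nabla F_S(u)\|+\frac\mu4\Big(2\|w-u\|+\frac1n\Big).
\end{equation}
By \eqref{eq:EB} the term $\frac\mu2\|w-u\|$ can be absorbed on the left, so
\[
\mu\|w-u\|\le\|\nabla F(w)\|\le2\|\nabla F_S(w)\|+2\|\nabla F_S(u)\|+\mu/n .
\]
The first claim now follows from the PL inequality and \eqref{eq:star}. The second follows from $F_S(w)\le2F_S(u)+\beta\|w-u\|^2$ and $\|\nabla F_S(u)\|^2\le2\beta F_S(u)\le Cv$.

\step{Step 2: Several minimizers.}
Now $C$ may depend on the problem, and $f\le C$ on $\W$ by \eqref{eq:double}. If $F^*>0$, then $1\le Cv$ and the second claim is immediate. The first follows from \eqref{eq:star} and Lemma~\ref{lem:uc} with $u=w^*$ and $r=2R$.

If $F^*=0$, take a $1/n$-net of $\W_*$ consisting of at most $(2nR+1)^d$ minimizers. Almost surely $F_S(u)=0$ and $\nabla F_S(u)=0$ at every net point $u$. A union bound over the net adds $d\log(2nR+1)$ to the logarithm in Step~1. For $n$ above a threshold $n_0$ that depends only on the problem, this addition is at most $n\mu^2/(c\beta^2)$. It therefore costs a factor $\sqrt2$, and \eqref{eq:peel} holds at all net points. Repeat Step~1 with the net point nearest to $w$. It satisfies $\mu\|w-u\|\le\|\nabla F(w)\|+\mu/n$, which changes only the coefficient of $1/n$. For $n\le n_0$ both claims follow from $f\le C$.
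\end{proof}

\section{Proofs for SGD and NAG}
Throughout this appendix $\gamma\in[0,1)$ is arbitrary, so the proofs of Theorems \ref{thm:avg} and \ref{thm:last} also prove Theorem~\ref{thm:nag}.

\subsection{Optimization Error}
Fix $S$, suppose Assumptions \ref{as:smooth}--\ref{as:noise} hold, and let $\eta_t$ be either of the two schedules. Put
\[
\Delta_t=\Delta(w_t),\qquad h_t=\nabla F_S(w_t),\qquad\xi_t=g_t-\nabla F_S(y_t),\qquad D_t=\eta_t\|h_t\|^2+\|m_t\|^2 .
\]
Assumption~\ref{as:G} gives $\|m_t\|\le G\sqrt{\eta_1}/(1-\gamma)$, and hence $\|w_t\|\le Ct$. Moving from $w_t$ to $y_t$ changes each gradient by at most $\beta\|m_t\|$. Consequently $\E_t\xi_t=0$ and
\begin{equation}\label{eq:noise}
\|\xi_t\|^2\le4G^2/\eta_t,\qquad\E_t\|\xi_t\|^2\le2\sigma^2+2\beta^2\|m_t\|^2\le C,\qquad\eta_t\|\nabla F_S(y_t)\|^2\le CD_t .
\end{equation}
Let $\lambda=\gamma/(1-\gamma)$ and $K=2\beta\lambda^2+(1+\beta\lambda)/(1-\gamma)$, and define the energy
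\[
V_t=\Delta_t+\lambda\ip{h_t}{m_t}+K\|m_t\|^2 .
\]
By \eqref{eq:smooth}, $\lambda|\ip{h_t}{m_t}|\le\|h_t\|^2/(4\beta)+\beta\lambda^2\|m_t\|^2\le\frac12(\Delta_t+K\|m_t\|^2)$. Thus
\begin{equation}\label{eq:equiv}
\tfrac12\big(\Delta_t+K\|m_t\|^2\big)\le V_t\le2\big(\Delta_t+K\|m_t\|^2\big),\qquad\|h_t\|^2+D_t\le CV_t .
\end{equation}

\begin{lemma}\label{lem:energy}
There is an integer $t_1$ with $8K\le t_1\le C$ such that $V_t\le C$ for $t\le t_1$, and for $t\ge t_1$,
\[
V_{t+1}\le V_t-\tfrac12D_t-\frac{\eta_t}{1-\gamma}\ip{h_t}{\xi_t}+C\eta_t^2\|\xi_t\|^2 .
\]
\end{lemma}

\begin{proof}
Smoothness and $w_{t+1}-w_t=m_{t+1}$ give
\[
V_{t+1}\le\Delta_t+(1+\lambda)\ip{h_t}{m_{t+1}}+\big(K+(1+\lambda)\beta\big)\|m_{t+1}\|^2 .
\]
By \eqref{eq:alg} and convexity of the squared norm,
\[
(1+\lambda)m_{t+1}=\lambda m_t-\frac{\eta_tg_t}{1-\gamma},\qquad\|m_{t+1}\|^2\le\gamma\|m_t\|^2+\frac{\eta_t^2\|g_t\|^2}{1-\gamma}.
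\]
Our choice of $K$ ensures $\gamma(K+(1+\lambda)\beta)\le K-1$, so
\[
V_{t+1}\le V_t-\|m_t\|^2-\frac{\eta_t}{1-\gamma}\ip{h_t}{g_t}+C\eta_t^2\|g_t\|^2 .
\]
Since $\|g_t-h_t-\xi_t\|\le\beta\|m_t\|$, we get the asserted recursion with $-D_t$ in place of $-\frac12D_t$, plus an error of at most
\[
C\eta_t\|h_t\|\|m_t\|+C\eta_t^2\big(\|h_t\|^2+\|m_t\|^2\big)\le C\sqrt{\eta_t}\,D_t .
\]
Choose $t_1\ge8K$ so that this is at most $\frac12D_t$ for $t\ge t_1$. For $t\le t_1$ we have $\|w_t\|\le C$, so $V_t\le C$ by \eqref{eq:double} and \eqref{eq:equiv}.
\end{proof}

\begin{lemma}\label{lem:opt}
Each of the following holds with probability at least $1-\delta$ over the indices.
\begin{enumerate}
\item[(a)] If $F_S$ is $2\mu_S$-PL and $\eta_t=\frac2{\mu_S(t+t_0)}$, then $\Delta_{T+1}\le C\ell^2/T$.
\item[(b)] If $\eta_t=\eta_1t^{-1/2}$, and $\nu\ge0$ is such that $\E_t\|\xi_t\|^2\le C(\nu+\|\nabla F_S(y_t)\|^2)$ for all $t$, then $\sum_{t\le T}D_t\le C\ell\,(\ell+\nu\log(eT))$. By \eqref{eq:noise}, $\nu=1$ is always allowed.
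\end{enumerate}
\end{lemma}

\begin{proof}
For $T<t_1$ both claims follow from $V_t\le C$ and \eqref{eq:equiv}. Otherwise we apply Lemma~\ref{lem:compare} from time $t_1$ on.

\step{Part (a): Weighting the recursion.}
Write $\tau=t+t_0\ge8K$. The PL inequality gives $\eta_t\|h_t\|^2\ge8\Delta_t/\tau$, so $D_t\ge4V_t/\tau$ by \eqref{eq:equiv}. Multiply the recursion of Lemma~\ref{lem:energy} by $\tau(\tau-1)$. For $U_t=(\tau-1)(\tau-2)V_t$ this gives
\[
U_{t+1}\le U_t+2\ip{p_t}{\xi_t}+C\|\xi_t\|^2,\qquad p_t=-\frac{(\tau-1)h_t}{\mu_S(1-\gamma)},
\]
and $\|p_t\|^2\le CU_t$ by \eqref{eq:equiv}. By \eqref{eq:noise}, Lemma~\ref{lem:compare} applies with $b,s\le CT$. Hence $T^2\Delta_{T+1}\le CU_{T+1}\le CT\ell^2$.

\step{Part (b): Summing the recursion.}
Take $U_t=V_t+\frac12\sum_{k<t}D_k$, $X_t=\eta_t\xi_t$ and $p_t=-h_t/(2-2\gamma)$. They satisfy the two inequalities of Lemma~\ref{lem:compare} with $A\le C$. Moreover $\|X_t\|^2\le C$ and $\sum_{k\le t}D_k\le CU_t$. From \eqref{eq:noise} and $\min\{1,\nu+x^2\}\le\nu+x$ for $x\ge0$,
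\[
\E_t\|X_t\|^2\le C\big(\nu\eta_t^2+\eta_t^{3/2}D_t^{1/2}\big).
\]
Freeze $U_t$ when it first exceeds a level $M$, setting $X_t=p_t=0$ from then on. Since $\sum_t\eta_t^3\le C$, Cauchy--Schwarz shows that the frozen process has $s\le C(\nu\log(eT)+\sqrt M)$. By Lemma~\ref{lem:compare}, with probability at least $1-\delta$ it stays below
\[
C\ell\big(\ell+\nu\log(eT)+\sqrt M\big)\le M/2+C'\ell\big(\ell+\nu\log(eT)\big),
\]
where $C'$ does not depend on $M$. Take $M=2C'\ell(\ell+\nu\log(eT))$. On this event the process is never frozen, and $\sum_{t\le T}D_t\le2U_{T+1}\le2M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:avg}}
\begin{proof}
Fix $S$ in the event of Lemma~\ref{lem:local}. Then
\[
\E_t\|\xi_t\|^2\le\E_t\|g_t\|^2\le2\beta F_S(y_t)\le C\big(v+\|\nabla F_S(y_t)\|^2\big),
\]
so Lemma~\ref{lem:opt}(b) applies with $\nu=v$. Since $\sum_{t\le T}\eta_t\ge n^2/C$, $\ell\le nv$ and $\log(eT)\le Cn$, the weighted average of $\|h_t\|^2$ is at most
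\[
C\ell\big(\ell+v\log(eT)\big)/n^2\le Cv\ell/n .
\]
Average the first inequality of Lemma~\ref{lem:local} over the iterates to finish.
\end{proof}

\subsection{Proof of Theorem \ref{thm:last}}\label{app:last}
\begin{proof}
If $n<2\kappa$, then $\|w_{T+1}\|\le CT\le C$, and \eqref{eq:double} gives $F(w_{T+1})\le C$. This suffices because $n\le C$. Otherwise apply Lemma~\ref{lem:resample} at $w=w_{T+1}$. Lemma~\ref{lem:opt}(a), the PL inequality and \eqref{eq:star} bound its three terms:
\[
\Delta(w_{T+1})\le\frac{C\ell^2}{n^2},\qquad\Delta(w^*)\le\frac{\|\nabla F_S(w^*)\|^2}{4\mu_S}\le\frac{Cv\ell}{n},\qquad\frac{F^*+F_S(w^*)}{n}\le\frac{Cv}{n}.
\]
Their sum is at most $Cv\ell/n$.
\end{proof}

For the version in Remark~\ref{rem:realized}, note that Lemma~\ref{lem:opt}(a) concerns a fixed sample. It gives $\|h_{T+1}\|^2\le2\beta\Delta_{T+1}\le C\ell^2/n^2$, and the first inequality of Lemma~\ref{lem:local} completes the proof.

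\subsection{Proof of Theorem \ref{thm:grad}}
\begin{proof}
Put $B=\ell^2\log(eT)$. Lemma~\ref{lem:opt}(b) with $\nu=1$ gives $\sum_{t\le T}D_t\le CB$. Summing \eqref{eq:alg} yields
\[
w_{t+1}=\gamma w_t-\sum_{k\le t}\eta_k\nabla F_S(y_k)-\sum_{k\le t}\eta_k\xi_k .
\]
For all $t\le T$, the first sum has squared norm at most $C\sqrt TB$, by Cauchy--Schwarz and \eqref{eq:noise}. The second has squared norm at most $CB$, by Lemma~\ref{lem:pin}. As $\gamma<1$, we get $\|w_t\|^2\le r^2:=C\sqrt TB$ for $t\le T$. Apply Lemma~\ref{lem:uc} with $u=0$ and this deterministic $r$. Together with the bound $\|\Gamma(0)\|^2\le C\ell^2/n$ from Lemma~\ref{lem:pin}, it gives $\|\Gamma(w_t)\|^2\le C\sqrt TB\,d\ell/n$. Since $\nabla F(w_t)=h_t-\Gamma(w_t)$, the weighted average of $\|\nabla F(w_t)\|^2$ is at most
\[
CB\big(T^{-1/2}+\sqrt T\,d\ell/n\big)\le CB\ell\sqrt{d/n}.\qedhere
\]
\end{proof}

\section{An Example with Several Minimizers}\label{app:example}
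This example justifies Remark~\ref{rem:unique} and is not used in the proofs. Let $z$ be uniform on $\{\pm1\}^k$, and let $P$ be the Euclidean projection onto $\mathcal K=\{y\in\R^k:\|y\|_1\le\sqrt k\}$. For $w=(x,y)\in\R\times\R^k$ define
\[
f(w;z)=2+\frac{x^2+\|y-Py\|^2}{2}-(x+2)\frac{\ip zy}{3\sqrt k},\qquad\W=\{|x|\le1,\ \|y-Py\|\le1\}.
\]
The loss is $2$-smooth. From $|\ip zy|/\sqrt k\le1+\|y-Py\|$ it follows that $f\ge0$ everywhere and that SGD steps with $\eta_t\le1$ preserve $\W$. The risk $F=2+\frac12\dist(w,\{0\}\times\mathcal K)^2$ is $1$-PL. Also $f_0=F^*=2$, and the gradients are bounded on $\W$ by an absolute constant. With $\eta_1=1/4$ and $n$ large, all hypotheses of \cite[Theorem 1]{LTL} hold, and only $d$ and $R$ depend on $k$.

Let $\bar z$ be the sample mean and $a=\bar z/(3\sqrt k)$, so that
\[
\nabla F_S(w)=\big(x-\ip ay,\ y-Py-(x+2)a\big).
\]
Fix $w\in\W$ and put $\varepsilon=\|\nabla F_S(w)\|$. Choose $y^\circ\in\mathcal K$ with $\ip a{y^\circ}=\|\bar z\|_\infty/3$. We have $\ip{y-Py}{y-y^\circ}\ge0$, $\|y-y^\circ\|\le3\sqrt k$ and $x+2\ge1$. Pairing the second component of the gradient with $y-y^\circ$ therefore gives $\ip a{y-y^\circ}\ge-3\sqrt k\,\varepsilon$. The first component then gives $x\ge\|\bar z\|_\infty/3-4\sqrt k\,\varepsilon$, whence
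\[
\|\bar z\|_\infty^2\le36\,(F(w)-F^*)+288\,k\,\|\nabla F_S(w)\|^2 .
\]
Average this over the iterates with $T=n^4$. Fix a large $k$ and let $n\to\infty$. By Lemma~\ref{lem:opt}(b), the last term averages to $\mathcal O(k\log n/n^2)$ with probability at least $3/4$. By the central limit theorem, $n\|\bar z\|_\infty^2\ge\log k$ with probability at least $3/4$. So the averaged excess risk is at least $(\log k)/(40n)$ with probability at least $1/2$. At $\delta=1/4$, the constant in Theorem~\ref{thm:avg} must therefore grow with $k$.

\end{document}
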